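\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}

\def\reals{{\mathbb R}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\cS{{\mathcal S}}
\def\PO{{\mathcal P}_\Omega}
\def\diag{{\rm diag}}
\def\eps{\varepsilon}
\def\qmin{q_{\min}}
\def\qmax{q_{\max}}
\def\dmin{d_{\min}}
\def\dmax{d_{\max}}

\title{A Short Proof of the Oh--Shah Theorem on\\ Learning Mixed Multinomial Logit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oh and Shah showed that a mixture of multinomial logit (MNL) models with an incoherent second moment can be learnt from polynomially many pair-wise comparisons. Their algorithm completes a matrix, estimates and decomposes a tensor, and runs {\sc RankCentrality}. Their proof imports a separate analysis for each of these steps.

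We give a short proof of their theorem for the same algorithm. It quotes only the matrix Bernstein inequality and the guarantee for the tensor power method, which the original proof also quotes. The main simplification is that no incoherence estimate has to be propagated through the iterations. Matrix completion reduces to one scalar recursion, and its output is accurate enough to be incoherent by the triangle inequality. The proof also removes two of the three terms in the sample complexity, which saves a factor of order $n\log n$ in the standard example with $n$ objects and a bounded number of comparisons per sample.
\end{abstract}

\section{Introduction}

\noindent{\bf Background.} Preference data often consist of a few comparisons from each of many people whose tastes differ. A natural model gives each person one of a few hidden types. A single person reveals too little for their type to be identified, so the types must be recovered from correlations between answers. Oh and Shah \cite{OS14} proved that this can be done efficiently when each type follows an MNL model. This paper gives a simpler proof of their result.

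\medskip\noindent{\bf Mixed MNL.} There are $n$ objects and $r\ge2$ types. Type $a$ has probability $q_a$ and a vector $w^{(a)}$ of $n$ positive weights summing to one. It prefers $i$ to $j$ with probability $w^{(a)}_i/(w^{(a)}_i+w^{(a)}_j)$.

\medskip\noindent{\bf Brief history.} The algorithm of \cite{OS14} combines the moment method of Jain and Oh \cite{JO14}, the robust tensor power method (RTPM) of Anandkumar et al.\ \cite{AGHKT14}, and {\sc RankCentrality} of Negahban, Oh and Shah \cite{NOS12}. Later work treats identifiability of such mixtures \cite{ZPX16,ZX19}, learning them from full rankings \cite{NZ23}, and completing moment tensors from their off-diagonal entries \cite{SW15}. We know of no later proof of the theorem of \cite{OS14}.

Several ideas used below come from earlier work. Alternating minimization was analyzed as a noisy power iteration in \cite{JNS13,Har14,JO14}. The closest result to our completion lemma is the robust $\sin\Theta$ theorem of Zhang, Cai and Wu \cite{ZCW22}. It concerns a different iteration, HeteroPCA, but has the same form of incoherence hypothesis and also uses it to contract the error on the diagonal. The conditioning of the tensor least squares problem was exploited in \cite{JO14}, and the comparison with a polar factor is from \cite{OS14}. For {\sc RankCentrality} we use the recursion of \cite{NOS12}, a weighted norm as in \cite{CFMW19}, and a comparison of Dirichlet forms as in \cite{DS93}.

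\medskip\noindent{\bf Problem.} Fix a simple graph $G=([n],E)$ with edges $(i_k,j_k)$, $1\le k\le N$. Each sample independently draws a type and a uniformly random set of $\ell$ edges, and reveals a comparison on each of these edges. As in \cite{OS14}, the comparisons are independent given the type, and $\ell\ge3$. (The latter is implicit there: the third moment is divided by $\ell(\ell-1)(\ell-2)$.) The goal is to estimate every $q_a$ and $w^{(a)}$, up to relabelling of the types.

\medskip\noindent{\bf Contributions.} The proof in \cite{OS14} relies on three theorems and a remark from \cite{JO14} and on two lemmas from \cite{NOS12}, in addition to its own lemmas. We use none of these. Three observations replace them in the first phase.
\begin{itemize}
\item Alternating minimization contracts the single quantity $\|(I-\Pi)M_2\|$, where $M_2$ is the second moment and $\Pi$ projects onto the current subspace. This needs no column-wise bound on the noise and no separate induction for incoherence.
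\item At the prescribed sample size, the estimated subspace is within $N^{-1/2}$ of the true one. It therefore inherits incoherence.
\item Deleting the diagonals removes at most half the squared norm of a tensor built on that subspace. So the estimated tensor can be compared directly with an orthogonally decomposable one.
\end{itemize}
The second phase takes a half-page computation. The only results quoted, beyond basic linear algebra, are Facts \ref{fact:rtpm} and \ref{fact:bern}. Neither involves missing entries, mixtures or rankings.

\medskip\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A matrix $A$ acts on third order tensors by $(A^{\otimes3}Z)_{ijk}=\sum_{a,b,c}A_{ia}A_{jb}A_{kc}Z_{abc}$. The orthogonal projection $\PO$ sets to zero every entry of a matrix or tensor that has a repeated index. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$ that does not depend on the constant $C'$ below.

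\section{Main result}

\noindent{\bf Definitions.} Encode sample $t\in\cS$ as $x_t\in\{-1,0,1\}^N$. Its $k$th entry is $1$ if $j_k$ is preferred, $-1$ if $i_k$ is preferred, and $0$ if edge $k$ is not drawn. Let $P_a\in[-1,1]^N$ be the vector of mean outcomes for type $a$, and define its moments:
\[
P_{ka}=\frac{w^{(a)}_{j_k}-w^{(a)}_{i_k}}{w^{(a)}_{j_k}+w^{(a)}_{i_k}},\qquad
M_2=\sum_{a=1}^r q_aP_aP_a^T,\qquad M_3=\sum_{a=1}^r q_aP_a^{\otimes3}.
\]
Let $\qmin,\qmax$ be the extreme values of $q_a$, let $\dmin,\dmax$ be the extreme degrees of $G$, and let $b=\max_{a,i,j}w^{(a)}_i/w^{(a)}_j$.

\medskip\noindent{\bf Sufficient conditions for learning.} The hypotheses are those of \cite{OS14}.
\begin{itemize}
\item[C1.] The rank of $M_2$ is $r$. Write $\sigma_1\ge\dots\ge\sigma_r>0$ for its nonzero eigenvalues, $U\in\reals^{N\times r}$ for orthonormal eigenvectors, and $\kappa=\sigma_1/\sigma_r$.
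\item[C2.] $N\ge C'r^{3.5}\mu^6\kappa^{4.5}$, where $\mu=\sqrt{N/r}\,\max_i\|U^Te_i\|\ge1$ is the incoherence.
\item[C3.] $G$ is connected. Write $\xi=1-\max\{\lambda_2,-\lambda_n\}\le1$, where $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of the simple random walk on $G$.
\end{itemize}

\begin{thm}\label{thm:main}
There is a universal constant $C'$ with the following property. Assume (C1)--(C3), let $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:eps}
0<\eps<\Big(\frac{\qmin\,\xi^2\dmin^2}{16\,\qmax\,r\,\sigma_1b^5\dmax^2}\Big)^{1/2}
\end{equation}
and
\begin{equation}\label{eq:samples}
|\cS|\ \ge\ C'\,\frac{rN^4\log(N/\delta)}{\qmin\,\sigma_1^2\,\eps^2}\cdot\frac{r^4\sigma_1^4}{\sigma_r^5}.
\end{equation}
Then with probability at least $1-\delta$, after relabelling, the output of Algorithm \ref{algo:main} satisfies, for every $a\in[r]$,
\[
|\hat q_a-q_a|\le\eps,\qquad
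\frac{\|\hat w^{(a)}-w^{(a)}\|}{\|w^{(a)}\|}\le 6\Big(\frac{r\,\qmax\,\sigma_1b^5\dmax^2}{\qmin\,\xi^2\dmin^2}\Big)^{1/2}\eps .
\]
\end{thm}

Theorem 1 of \cite{OS14} has the same range of $\eps$ and the same conclusion, with an unspecified constant in place of $6$. It requires more samples: the last factor of \eqref{eq:samples} is replaced there by $\frac1{\ell^2}+\frac{\sigma_1}{\ell N}+\frac{r^4\sigma_1^4}{\sigma_r^5}$.

\medskip\noindent{\bf An illustration of Theorem \ref{thm:main}.} The example in \cite{OS14} has two equally likely types with random weights of bounded range, on an expander with $N=\Theta(n\log n)$ edges. There $\mu=O(1)$ and $\sigma_1,\sigma_2=\Theta(N)$. A small constant relative error in the weights calls for $\eps=\Theta(N^{-1/2})$. For fixed $\delta$, the original bound is then $O(N^3\log N/\ell)$ samples, while \eqref{eq:samples} is $O(N^2\log N)$ for every $\ell\ge3$.

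\section{Algorithm}

Split the samples into two halves, discarding one sample if necessary. Put $c_k=\binom Nk/\binom\ell k$. Let $S_2$ be the average of $c_2\PO(x_tx_t^T)$ over the first half, and $S_3$ the average of $c_3\PO(x_t^{\otimes3})$ over the second. Any $k$ distinct edges are all drawn with probability $1/c_k$, so
\[
\E S_2=\PO(M_2),\qquad \E S_3=\PO(M_3).
\]

\begin{algorithm}[h]
\caption{The algorithm of Oh and Shah \cite[Algorithms 1--4]{OS14}}\label{algo:main}
\begin{algorithmic}[1]
\STATE {\sc MatrixAltMin}. Let $U_0$ hold the top $r$ eigenvectors of $S_2$. For $t=0,\dots,T_1-1$, set
\[
X_{t+1}=\arg\min_{X\in\reals^{N\times r}}\|\PO(S_2-XU_t^T)\|_F,\qquad Y_{t+1}=X_{t+1}U_t^T,
\]
and let $U_{t+1}$ be an orthonormal basis of the range of $X_{t+1}$.
\STATE Let $\tilde M=\tilde U\tilde\Sigma\tilde U^T$ consist of the top $r$ eigenpairs of $(Y_{T_1}+Y_{T_1}^T)/2$. Set $B=\tilde U\tilde\Sigma^{1/2}$ and $W=\tilde U\tilde\Sigma^{-1/2}$.
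\STATE {\sc TensorLS}. Set $\tilde H=\arg\min_{Z\in\reals^{r\times r\times r}}\|(W^T)^{\otimes3}\PO(B^{\otimes3}Z-S_3)\|_F$.
\STATE Run RTPM on $\tilde H$ to get $(\hat\lambda_a,\hat v_a)_{a\in[r]}$. Set $\hat q_a=\min\{\hat\lambda_a^{-2},1\}$ and $\hat P_a=\hat\lambda_aB\hat v_a$.
\STATE For each $a$, clip the entries of $\hat P_a$ to $[-1,1]$ and run $T_2$ steps of {\sc RankCentrality} to get $\hat w^{(a)}$.
\end{algorithmic}
\end{algorithm}

It suffices to take
\begin{equation}\label{eq:theta}
T_1\ge\log_2(N|\cS|),\qquad T_2\ge\frac{4b\,\dmax}{\xi\,\dmin}\log\frac n\theta,\qquad\text{where }\ \theta=\eps\sqrt{\frac{r\,\qmax\,\sigma_1}{\qmin}}.
\end{equation}
We have made three conventions explicit. The scaling by $c_k$ appears in the proofs of \cite{OS14}, though not in its pseudocode. The matrix $Y_{T_1}$ need not be symmetric, so we take the eigendecomposition of its symmetric part. Finally, the estimated probability $\hat q_a$ is capped at $1$.

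\begin{remark}\label{rem:cap}
The cap is needed only when $\eps>1$, which \eqref{eq:eps} allows if all weights are nearly equal. In that range the theorem is false without it, even at the sample size of \cite{OS14}; see Appendix \ref{app:cap}.
\end{remark}

\subsection{Phase 1: Spectral decomposition}

RTPM runs $r$ rounds on a tensor $T$. Each round finds a unit vector $\hat v$ by power iterations from random starts, records $\hat\lambda=\langle T,\hat v^{\otimes3}\rangle$, and replaces $T$ by $T-\hat\lambda\hat v^{\otimes3}$. (An update that would divide by zero is skipped.) We run it with the parameters in its published guarantee.

\begin{fact}[{\cite[Theorem 5.1]{AGHKT14}}]\label{fact:rtpm}
There is a universal $c_0>0$ such that the following holds. Let $H=\sum_{a=1}^r\lambda_av_a^{\otimes3}$, with all $\lambda_a>0$ and $v_1,\dots,v_r$ orthonormal in $\reals^r$. Let $\tilde H$ be symmetric, with
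\[
\max_{\|u\|=1}|\langle\tilde H-H,u^{\otimes3}\rangle|\le\rho\le c_0\lambda_{\min}/r .
\]
Run RTPM on $\tilde H$ with ${\rm poly}(r)\log(1/\delta')$ starts per round and $\Theta(\log r+\log\log(\lambda_{\max}/\rho))$ iterations per start. With probability at least $1-\delta'$, after relabelling, $|\hat\lambda_a-\lambda_a|\le5\rho$ and $\|\hat v_a-v_a\|\le8\rho/\lambda_a$ for all $a$.
\end{fact}

The guarantee for steps 1--4 is as follows. It is proved in Appendices \ref{app:spectral} and \ref{app:lemmas}.

\begin{thm}\label{thm:spectral}
Assume (C1), (C2), \eqref{eq:samples} and $0<\eps\le\sigma_1^{-1/2}$. With probability at least $1-\delta$, after relabelling,
\[
|\hat q_a-q_a|\le\eps\qquad\text{and}\qquad\|\hat P_a-P_a\|_\infty\le\eps\sqrt{\sigma_1/\qmin}\qquad\text{for all }a\in[r].
\]
\end{thm}

\subsection{Phase 2: {\sc RankCentrality}}

A vector $\tilde P\in[-1,1]^N$ defines a Markov chain on $G$ by
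\[
\tilde p_{i_kj_k}=\frac{1+\tilde P_k}{2\dmax},\qquad \tilde p_{j_ki_k}=\frac{1-\tilde P_k}{2\dmax},
\]
with the remaining mass on the diagonal. {\sc RankCentrality} starts from any distribution $\pi_0$ and returns $\pi_T=\pi_0\tilde p^{\,T}$, the distribution after $T$ steps. The next theorem is proved in Appendix \ref{app:rank}.

\begin{thm}\label{thm:rank}
Let $\gamma=\xi\dmin/(2b\,\dmax)$ and $0<\theta\le\gamma/(2\sqrt b)$. If $\|\tilde P-P_a\|_\infty\le\theta$ and $T\ge(2/\gamma)\log(n/\theta)$, then
\[
\|\pi_T-w^{(a)}\|\le\frac{3b\,\theta}{\gamma}\,\|w^{(a)}\|.
\]
\end{thm}

\section{Discussion}

The data enter the proof through two estimates: one for $S_2$ in operator norm, and one for the projection of $S_3$ onto a space of dimension $r^3$. Both hold uniformly in $\ell\ge3$, which is why $\ell$ is absent from \eqref{eq:samples}. Condition (C2) is used only through the weaker inequality $N\ge\max\{\mu^6,\,C'\mu^2r^2\kappa\}$. We have not tried to optimize the remaining dependence on $r$, $\kappa$ or $N$.

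\appendix

\section{Proof of Theorem \ref{thm:main}}

With $\theta$ as in \eqref{eq:theta}, condition \eqref{eq:eps} says that $\theta<\xi\dmin/(4b^{5/2}\dmax)$. Hence $\theta\le\gamma/(2\sqrt b)<1$. Since $r\qmax\ge1$, we have $\eps\sqrt{\sigma_1/\qmin}\le\theta<1$. So Theorem \ref{thm:spectral} applies, and gives $|\hat q_a-q_a|\le\eps$ and $\|\hat P_a-P_a\|_\infty\le\theta$. Clipping does not increase the error in any entry. By Theorem \ref{thm:rank}, the relative error of $\hat w^{(a)}$ is at most $6b^2\dmax\theta/(\xi\dmin)$. This implies the stated bound because $b\ge1$. \qed

\section{Proof of Theorem \ref{thm:spectral} for the spectral method}\label{app:spectral}

Write $M=M_2$ and $\nu=\mu^2r/N=\max_i\|U^Te_i\|^2\ge1/N$. Note that $\sigma_1\le{\rm tr}\,M\le N$.

We use two elementary perturbation bounds. For an orthogonal projector $\Pi$ of rank $r$, put $g(\Pi)=\|(I-\Pi)M\|$. The norms $\|\Pi-UU^T\|$ and $\|(I-\Pi)U\|$ are equal, both being the sine of the largest principal angle. Since $U=MU\diag(\sigma_a^{-1})$, this gives
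\begin{equation}\label{eq:angle}
\|(I-\Pi)U\|\le g(\Pi)/\sigma_r,\qquad \|\Pi e_i\|\le\sqrt\nu+g(\Pi)/\sigma_r .
\end{equation}
Next, let $A$ be symmetric with $\|A-M\|<\sigma_r/2$. Let $A_r$ consist of its top $r$ eigenpairs, and let $\Pi$ project onto the range of $A_r$. By Weyl's inequality the discarded eigenvalues have modulus at most $\|A-M\|$. As $(I-\Pi)A_r=0$,
\begin{equation}\label{eq:trunc}
g(\Pi)\le\|A_r-M\|\le2\|A-M\|.
\end{equation}

The following two deterministic lemmas are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:altmin}
Let $\zeta=\|S_2-\PO(M)\|$. If $\zeta\le\sigma_r/100$ and $\nu\kappa\le1/100$, then {\sc MatrixAltMin} is well defined and $\|Y_T-M\|\le13\zeta+2^{-T}\sigma_r$ for all $T\ge1$.
\end{lemma}

\begin{lemma}\label{lem:ls}
Suppose that $\tilde\Sigma\succ0$ and $\|\tilde U^Te_i\|^2\le1/6$ for all $i$. Put $J=\tilde U^{\otimes3}$. Then $\tilde H$ is unique and symmetric, and every $H\in\reals^{r\times r\times r}$ satisfies
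\[
\|B^{\otimes3}(\tilde H-H)\|_F\le2\,\|J^T\PO(S_3-B^{\otimes3}H)\|_F .
\]
\end{lemma}

One concentration inequality serves for both moments.

\begin{fact}[{Matrix Bernstein, \cite[Corollary 6.2.1]{Tro15}}]\label{fact:bern}
Let $X$ be a random $d_1\times d_2$ matrix with $\|X\|\le\beta$ and $\|\E XX^T\|,\|\E X^TX\|\le v$. The average $\bar X$ of $m$ independent copies satisfies, for all $s\ge0$,
\[
\prob\big(\|\bar X-\E X\|\ge s\big)\le(d_1+d_2)\exp\Big(\frac{-ms^2/2}{v+2\beta s/3}\Big).
\]
\end{fact}

Put $L=\log(N/\delta)$. If $d_1,d_2\le N^3$, Fact \ref{fact:bern} gives $\|\bar X-\E X\|\lesssim\sqrt{vL/m}+\beta L/m$ with probability at least $1-\delta/3$.

\medskip\noindent{\bf The noise level.} Let $\alpha=(C')^{-1/2}$, which we may take as small as we like. Define $\eta$ by $\eta\sigma_r=\sqrt{N^3L/|\cS|}$. Then \eqref{eq:samples} is equivalent to
\[
\eta\le\alpha\eps\sqrt{\frac{\qmin\,\sigma_1}{r^5\kappa^3N}} .
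\]
Using $\eps^2\sigma_1\le1$, $\sigma_1\le N$ and $\mu^6\le N$ respectively, we obtain
\begin{equation}\label{eq:eta}
\eta\le\frac{\alpha}{\sqrt N},\qquad
\eta\,\kappa^{3/2}\sqrt{\frac r{\qmin}}\le\frac{\alpha\eps}r,\qquad
\eta\,\frac{\mu^3r^{3/2}}{\sqrt{\sigma_r}}\le\frac{\alpha\eps}r .
\end{equation}
The first of these and $\sigma_r\le N$ give $|\cS|\ge N^2L$. Also, (C2) gives $\nu r\kappa\le\alpha^2$.

\medskip\noindent{\bf The second moment.} The matrix $X=c_2\PO(x_tx_t^T)$ is supported on the $\ell$ observed coordinates and has norm $c_2(\ell-1)\le N^2/\ell$. Each coordinate is observed with probability $\ell/N$, so
\[
\E X^2\preceq(N^2/\ell)^2\,\E\,\diag(x_{t,k}^2)\preceq N^3I .
\]
By Fact \ref{fact:bern}, $\|S_2-\PO(M)\|\lesssim\eta\sigma_r$ with probability at least $1-\delta/3$. Condition on a first half of the samples for which this holds. Since $2^{-T_1}\le\eta$, Lemma \ref{lem:altmin} and \eqref{eq:trunc} give, for $\tilde\Pi=\tilde U\tilde U^T$,
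\begin{equation}\label{eq:M}
g(\tilde\Pi)\le\|\tilde M-M\|\lesssim\eta\sigma_r .
\end{equation}
In particular, the diagonal entries of $\tilde\Sigma$ lie in $[\sigma_r/2,2\sigma_1]$. Moreover $\eta\le\alpha/\sqrt N\le\alpha\sqrt\nu$, so \eqref{eq:angle} shows that $\tilde U$ is incoherent:
\begin{equation}\label{eq:inc}
\|\tilde U^Te_i\|\le2\sqrt\nu\qquad\text{for all }i .
\end{equation}

\medskip\noindent{\bf An orthogonal tensor.} Let $F$ have columns $\sqrt{q_a}P_a$. Put $\lambda_a=q_a^{-1/2}\ge1$ and $\Lambda=\sum_a\lambda_ae_a^{\otimes3}$. Then
\[
M=FF^T,\qquad M_3=F^{\otimes3}\Lambda,\qquad\|\Lambda\|_F\le\sqrt{r/\qmin}.
\]
The $r\times r$ matrix $K=W^TF$ satisfies $\|KK^T-I\|=\|W^T(M-\tilde M)W\|\lesssim\eta$. Replacing its singular values by $1$ gives an orthogonal matrix $V=[v_1\cdots v_r]$ with $\|K-V\|\lesssim\eta$. Since $BK=\tilde\Pi F$ and $F=UU^TF$, \eqref{eq:angle} and \eqref{eq:M} yield
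\begin{equation}\label{eq:F}
\|F-BV\|\le\|(I-\tilde\Pi)F\|+\|B\|\,\|K-V\|\lesssim\eta\sqrt{\sigma_1}.
\end{equation}
Set $H=V^{\otimes3}\Lambda=\sum_a\lambda_av_a^{\otimes3}$. Replacing $F$ by $BV$ in one factor at a time gives
\begin{equation}\label{eq:bias}
\|M_3-B^{\otimes3}H\|_F=\|(F^{\otimes3}-(BV)^{\otimes3})\Lambda\|_F\lesssim\eta\,\sigma_1^{3/2}\sqrt{r/\qmin}.
\end{equation}

\medskip\noindent{\bf The third moment.} The tensor $J^T\PO(x_t^{\otimes3})$ is a signed sum of $\ell(\ell-1)(\ell-2)$ outer products of three rows of $\tilde U$. By \eqref{eq:inc},
\[
\|c_3J^T\PO(x_t^{\otimes3})\|_F\le\beta:=N^3(2\sqrt\nu)^3=8\mu^3r^{3/2}N^{3/2}.
\]
View these tensors as $r^3\times1$ matrices and apply Fact \ref{fact:bern}, with $v=\beta^2$, to the second half of the samples. With probability at least $1-\delta/3$,
\begin{equation}\label{eq:noise}
\|J^T\PO(S_3-M_3)\|_F\lesssim\mu^3r^{3/2}\eta\sigma_r .
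\end{equation}
The singular values of $B^{\otimes3}$ are at least $(\sigma_r/2)^{3/2}$, and $J^T\PO$ is a contraction. So Lemma \ref{lem:ls}, with \eqref{eq:bias}, \eqref{eq:noise} and then \eqref{eq:eta}, gives
\begin{equation}\label{eq:H}
\|\tilde H-H\|_F\ \lesssim\ \eta\,\frac{\mu^3r^{3/2}}{\sqrt{\sigma_r}}+\eta\,\kappa^{3/2}\sqrt{\frac r{\qmin}}\ \lesssim\ \frac{\alpha\eps}r .
\end{equation}

\medskip\noindent{\bf The case $\eps\le1$.} By \eqref{eq:H}, Fact \ref{fact:rtpm} applies with $\rho$ a universal multiple of $\alpha\eps/r$ and $\delta'=\delta/3$. Thus $|\hat\lambda_a-\lambda_a|\le5\rho\le1/2$ and $\|\hat\lambda_a\hat v_a-\lambda_av_a\|\le13\rho$. The map $x\mapsto x^{-2}$ is $16$-Lipschitz on $[1/2,\infty)$, so $|\hat q_a-q_a|\lesssim\alpha\eps$, with or without the cap. Since $P_a=\lambda_aFe_a$, \eqref{eq:F} and \eqref{eq:eta} give
\[
\|\hat P_a-P_a\|\le\|B\|\,\|\hat\lambda_a\hat v_a-\lambda_av_a\|+\lambda_a\|BV-F\|\lesssim\alpha\eps\sqrt{\sigma_1}.
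\]

\medskip\noindent{\bf The case $\eps>1$.} Here $|\hat q_a-q_a|\le1<\eps$. Each round of RTPM lowers the squared Frobenius norm of its tensor by $\hat\lambda^2$. Hence $|\hat\lambda_a|\le\|\tilde H\|_F\lesssim\eps\sqrt{r/\qmin}$, by \eqref{eq:H}. The vectors $\hat P_a$ and $P_a$ lie in the ranges of $\tilde U$ and $U$, and $\|P_a\|\le\sqrt{\sigma_1/\qmin}$. So \eqref{eq:inc} gives
\[
\|\hat P_a-P_a\|_\infty\le2\sqrt\nu\,\big(\|\hat P_a\|+\|P_a\|\big)\lesssim\sqrt{\nu r}\;\eps\sqrt{\sigma_1/\qmin}\le\alpha\eps\sqrt{\sigma_1/\qmin}.
\]
In both cases the total failure probability is at most $\delta$, and a small enough universal $\alpha$ gives the theorem. \qed

\section{Proof of the technical lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:altmin}}

Let $R=S_2-\PO(M)$ and $g_t=g(U_tU_t^T)$. The diagonal entries of $M$ lie in $[0,\nu\sigma_1]$, so $\|S_2-M\|\le\zeta+\nu\sigma_1\le\sigma_r/50$. By \eqref{eq:trunc}, $g_0\le\sigma_r/25$.

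Suppose that $g_t\le\sigma_r/4$, and write $\Pi=U_tU_t^T$. By \eqref{eq:angle}, $\Pi_{ii}=\|\Pi e_i\|^2\le1/2$. The least squares problem for row $i$ of $X_{t+1}$ has Gram matrix $I-U_t^Te_ie_i^TU_t\succeq I/2$, so its solution is unique. Write $Y=Y_{t+1}$, and let $D$ be the diagonal part of $Y-M$. Then $\PO(S_2-Y)=M+R+D-Y$. The normal equations $\PO(S_2-Y)U_t=0$, together with $Y\Pi=Y$, give
\begin{equation}\label{eq:normal}
M-Y=M(I-\Pi)-(R+D)\Pi .
\end{equation}
We use this identity twice.

First, take its diagonal entries:
\[
(1-\Pi_{ii})D_{ii}=(R\Pi)_{ii}-e_i^TUU^TM(I-\Pi)e_i .
\]
The right side has modulus at most $\zeta+\sqrt\nu\,g_t\le\zeta+g_t/10$. Hence
\begin{equation}\label{eq:Y}
\|R+D\|\le3\zeta+g_t/5,\qquad\|Y-M\|\le3\zeta+6g_t/5<\sigma_r .
\end{equation}
So $Y$ has rank $r$, and $\Pi'=U_{t+1}U_{t+1}^T$ is the projector onto its range.

Second, multiply \eqref{eq:normal} on the left by $I-\Pi'$, which annihilates $Y$. Using $M=MUU^T$ and \eqref{eq:angle},
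\[
g_{t+1}\le\|(I-\Pi')M\|\,\|U^T(I-\Pi)\|+\|R+D\|\le g_{t+1}/4+3\zeta+g_t/5 .
\]
Therefore $g_{t+1}\le4\zeta+g_t/2\le\sigma_r/4$. By induction, $g_t\le8\zeta+2^{-t}\sigma_r/25$ for all $t$. Now apply \eqref{eq:Y} with $t=T-1$. \qed

\subsection{Proof of Lemma \ref{lem:ls}}

Let $T$ be in the range of the isometry $J$. Each fibre $T_{\cdot jk}$ lies in the range of $\tilde U$, so $T_{jjk}^2\le\|T_{\cdot jk}\|^2/6$. Summing over $j,k$ shows that the entries whose first two indices agree carry at most one sixth of $\|T\|_F^2$. The same holds for the other two pairs of indices. Hence $\|\PO(T)\|_F^2\ge\|T\|_F^2/2$, that is,
\[
J^T\PO J\succeq I/2 .
\]
The linear map in {\sc TensorLS} is $(\tilde\Sigma^{-1/2})^{\otimes3}\,J^T\PO J\,(\tilde\Sigma^{1/2})^{\otimes3}$, so it is invertible. Thus $\tilde H$ is the unique solution of $J^T\PO(B^{\otimes3}\tilde H-S_3)=0$. This equation is invariant under permuting the three modes, so $\tilde H$ is symmetric. Finally, $T=B^{\otimes3}(\tilde H-H)$ is in the range of $J$, and so
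\[
\|T\|_F\le2\|J^T\PO(T)\|_F=2\|J^T\PO(S_3-B^{\otimes3}H)\|_F .
\]
This proves the lemma. \qed

\section{Proof of Theorem \ref{thm:rank} for {\sc RankCentrality}}\label{app:rank}

Write $w=w^{(a)}$, and let $p$ be the chain defined by $P_a$. On an edge,
\[
w_ip_{ij}=\frac{w_iw_j}{\dmax(w_i+w_j)}\ge\frac{w_{\min}}{2\dmax}.
\]
The middle expression is symmetric, so $p$ is reversible with stationary distribution $w$. For $f\in\reals^n$, the variational formula for the spectral gap of the simple random walk gives
\[
\sum_{\{i,j\}\in E}w_ip_{ij}(f_i-f_j)^2
\ge\frac{w_{\min}\,\xi}{2\dmax}\min_c\sum_id_i(f_i-c)^2
\ge\gamma\min_c\sum_iw_i(f_i-c)^2,
\]
where $d_i$ is the degree of $i$. So the second eigenvalue of $p$ is at most $1-\gamma$. Also $p_{ii}\ge1/(1+b)\ge\gamma$, so every eigenvalue is at least $-1+2\gamma$. In the norm $\|y\|_*^2=\sum_iy_i^2/w_i$, for which $y\mapsto yp$ is self-adjoint, it follows that
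\[
\|yp\|_*\le(1-\gamma)\|y\|_*\qquad\text{whenever }\sum_iy_i=0 .
\]

Every row and column of $\Delta=\tilde p-p$ has absolute sum at most $\theta$. Hence $\|\Delta\|\le\theta$, and $\|z\Delta\|_*\le\sqrt b\,\theta\|z\|_*$ for all $z$. The error $y_t=\pi_t-w$ sums to zero and satisfies $y_{t+1}=y_tp+(y_t+w)\Delta$. Since $\|w\|_*=1$ and $\sqrt b\,\theta\le\gamma/2$,
\[
\|y_{t+1}\|_*\le(1-\gamma/2)\|y_t\|_*+\sqrt b\,\theta .
\]
Initially $\|y_0\|_*^2=\|\pi_0\|_*^2-1\le1/w_{\min}\le bn$. Therefore
\[
\|y_T\|_*\le e^{-\gamma T/2}\sqrt{bn}+2\sqrt b\,\theta/\gamma\le3\sqrt b\,\theta/\gamma .
\]
To finish, use $\|y_T\|\le\sqrt{w_{\max}}\,\|y_T\|_*$ and $\|w\|\ge\sqrt{w_{\min}}$. \qed

\section{Proof of Remark \ref{rem:cap}}\label{app:cap}

This example is not used in the proof of Theorem \ref{thm:main}. Take $\ell=3$, $r=2$, $q_1=q_2=1/2$, and the complete graph on $n$ vertices, where $n$ is a large fixed multiple of $4$. Let $w^{(a)}\propto{\bf 1}+su^{(a)}$, where $u^{(1)},u^{(2)}\in\{\pm1\}^n$ are orthogonal to each other and to ${\bf 1}$. Then $P_{ka}=s(u^{(a)}_{j_k}-u^{(a)}_{i_k})/2$. This gives $\sigma_1=\sigma_2=s^2n^2/8$ and $\mu^2\le2$, so (C1)--(C3) hold. As $s\to0$, the hypotheses of \cite{OS14} allow $\eps=\Theta(1/s)$, $\delta=e^{-1/s}$ and $|\cS|=2m$, with $m$ even and $m=\Theta(s^{-5})$.

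A sample affects $S_3$ only through its triple of edges and the product of its three signs. Given the triple, this product has mean $O(s^3)$. So $S_3=0$ exactly when an $m$-step nearest-neighbour walk on ${\mathbb Z}^d$, $d=\binom N3$, ends at the origin. Pairing opposite steps shows that each closed path has at least $(1-O(s^6))^{m/2}\ge1/2$ times its probability under the simple random walk. Thus $\prob(S_3=0)=\Omega(m^{-d/2})$, which exceeds $2\delta$ for small $s$. Lemma \ref{lem:ls} applies with probability at least $1-\delta/3$, and then $S_3=0$ forces $\tilde H=0$. So with probability greater than $\delta$, every $\hat\lambda_a$ is zero and the uncapped estimate $\hat\lambda_a^{-2}$ is infinite. \qed

\end{document}
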